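# Rounding the Nuclear Norm Heuristic for Minimum Order System Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum order system approximation asks for a transfer matrix of least McMillan degree that has prescribed poles and fits given frequency response data. A standard heuristic minimizes the sum of the nuclear norms of the residues. This is a semidefinite program (SDP), but its solution need not have low order.

We show that the solution can always be rounded without moving any pole. Suppose the poles are stable, and let $\nu$ be the sum of the nuclear norms of the residues, each divided by the distance of its pole from the imaginary axis. A simple randomized algorithm produces a model of order $O(\nu/\delta)$, times a logarithmic factor, at the cost of an additional error $\delta$. The bound does not depend on where the poles lie. For a fixed number of inputs and outputs the logarithm can be removed, and the bound is then optimal up to a constant factor.

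We also study the convex envelope of the McMillan degree on the $\mathcal H_\infty$ unit ball, with the poles free. At every system of norm at most $1/2$, it equals the Hankel nuclear norm up to an absolute constant factor.

## 1 Introduction

The nuclear norm is the standard convex substitute for the rank of a matrix. Fazel, Hindi and Boyd [FHB01] introduced it for the following problem. Distinct poles $p_1,\dots,p_N$ are given, and the model is

$$H(s)=R_0+\sum_{i=1}^N\frac{R_i}{s-p_i},\qquad R_i\in\mathbf C^{m\times n}.\tag{1}$$

Its order, or McMillan degree, is $\deg H=\sum_{i\ge1}\mathbf{Rank}\,R_i$. Given frequency response data $(\omega_k,G_k)$, the problem is

$$\begin{array}{ll}\text{minimize}&\deg H\\ \text{subject to}&\|H(j\omega_k)-G_k\|\le\epsilon,\quad k=1,\dots,K,\end{array}\tag{2}$$

where $\|\cdot\|$ is the spectral norm. Their heuristic replaces each rank by the nuclear norm $\|\cdot\|_*$. We assume $\Re p_i<0$, and normalize each term by its damping:

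$$\begin{array}{ll}\text{minimize}&\nu(H)=\sum_{i=1}^N\|R_i\|_*/|\Re p_i|\\ \text{subject to}&\|H(j\omega_k)-G_k\|\le\epsilon,\quad k=1,\dots,K.\end{array}\tag{3}$$

Apart from the weights, this is the SDP of [FHB01].

Let $p_{\rm rank}(\epsilon)$ and $p_*(\epsilon)$ be the optimal values of (2) and (3). If some solution of (2) has $\|R_i\|\le M|\Re p_i|$ for all $i\geq1$, then, as in [FHB01],

$$p_{\rm rank}(\epsilon)\ge p_*(\epsilon)/M.\tag{4}$$

This is only a lower bound. It does not say that a small value of (3) leads to a model of low order. The later recovery theory [RFP10] assumes that the constraints are nearly isometric on low rank matrices, which fails here as soon as two poles are close together.

In this paper we prove a converse to (4). For all stable poles, all data for which (3) is feasible, and all $\delta>0$,

$$p_{\rm rank}(\epsilon+\delta)\le\kappa\,\min\{m+n,\ \log(K(m+n))\}\,\frac{p_*(\epsilon)}{\delta},\tag{5}$$

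where $\kappa$ is an absolute constant. Equivalently, up to the factor $\min\{\cdot,\cdot\}$, rounding to order $r$ costs an error $\nu/r$.

As far as we know, no such rate was available for arbitrary fixed poles, even when $m=n=1$. Modal truncation is bounded by the sum of the peak gains of the discarded terms (see [VMP20]), which can be nearly $\nu$. Random sampling of the terms, as in Maurey's argument [Pis81], gives the slower rate $\nu/\sqrt r$. For scalar systems the rate $1/r$ follows from a theorem of Pekarskii [Pek87], but his approximants have new poles, so they are not admissible in (2). Balanced truncation and Hankel norm approximation [Glo84] also move the poles. With free poles, exact $\mathcal H_\infty$ order reduction is NP-hard [GH26].

The heuristic was motivated in [FHB01] by a theorem on matrices: on the spectral norm unit ball, the convex envelope of the rank is the nuclear norm. We prove a counterpart for systems on the $\mathcal H_\infty$ ball, with an absolute constant. The Hankel nuclear norm is known to be equivalent to the atomic norm generated by first order systems [Pel80, CR80, BW86], a fact used for identification in [SBTR12]. That equivalence does not give the envelope, because it does not keep the low order systems inside the ball. Fisher [Fis68] showed that a rational function in the scalar ball can be approximated by averages of finite Blaschke products, but his theorem does not bound their degrees.

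The paper is organized as follows. In §2 we give two ways of rounding with fixed poles. In §3 we state the envelope theorem. In §4 we derive (5), treat real systems, and give examples. The longer proofs are in the appendices.

## 2 Rounding with fixed poles

A *system* is a proper rational matrix with complex coefficients and all poles in the open left half plane. We write $\|H\|_\infty=\sup_\omega\|H(j\omega)\|$. The letter $\kappa$ denotes an absolute constant, which may change from one statement to the next.

For $p=-y+jx$ with $y>0$, let

$$\varphi_p(s)=\frac{y}{s-p}.$$

On the imaginary axis, $\Re\varphi_p=|\varphi_p|^2\le1$. So if $P$ is an orthogonal projection, the *notch filter* $I-\varphi_pP$ satisfies

$$(I-\varphi_pP)(I-\varphi_pP)^*=I-|\varphi_p|^2P\tag{6}$$

on the axis, and likewise with the two factors in the other order.

### 2.1 A randomized rounding algorithm

Write $p_k=-y_k+jx_k$, $\varphi_k=\varphi_{p_k}$ and $M_k=R_k/y_k$, so that $H=R_0+\sum_kM_k\varphi_k$. Number the poles so that $y_1\le\dots\le y_N$. Fix $\tau>0$, and set $L_0=I_m$, $V_0=I_n$. For $k=1,\dots,N$, do the following.

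1. Compute the singular value decomposition
$$\tilde M_k=L_{k-1}(p_k)^{-1}M_kV_{k-1}(p_k)^{-1}=\sum_a\sigma_au_av_a^*.$$
2. Keep each index $a$ independently, with probability $\pi_a=\min\{1,\sigma_a/\tau\}$. Set
$$\hat M_k=\sum_{a\text{ kept}}\max\{\sigma_a,\tau\}\,u_av_a^*.$$
3. Toss a fair coin. On heads, set $P_k=\sum_{a\text{ kept}}u_au_a^*$ and $Q_k=0$. On tails, set $P_k=0$ and $Q_k=\sum_{a\text{ kept}}v_av_a^*$.
4. Set $L_k=L_{k-1}(I-\varphi_kP_k)$ and $V_k=(I-\varphi_kQ_k)V_{k-1}$.

The output is

$$\hat H=H+\sum_{k=1}^N\varphi_k\,L_{k-1}(\hat M_k-\tilde M_k)V_{k-1}.\tag{7}$$

In exact arithmetic, its residues are obtained with $N$ singular value decompositions and $O(N^2)$ matrix operations.

**Theorem 1** *Let $H$ have the form (1), with distinct stable poles. Then $\hat H$ has the form (1), with the same $p_i$ and $R_0$. It satisfies $\mathbf E\,\hat H=H$, $\ \mathbf E\deg\hat H\le\nu(H)/\tau$, and*

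$$\mathbf E\exp\frac{\|\hat H(j\omega)-H(j\omega)\|}{4\tau}\le2(m+n)\qquad\text{for every }\omega\in\mathbf R.$$

The proof is in appendix A. Without the filters $L_k$ and $V_k$, the algorithm is plain sampling. With them, each kept mode damps all later sampling errors in its own direction and frequency band. This costs no extra states. Ordering the poles by scale, and damping each term by the smaller ones, is borrowed from Jones's interpolation formula [Jon83].

By Markov's inequality, for any $K$ frequencies the following holds with probability at least $1/4$:

$$\deg\hat H\le\frac{2\nu(H)}{\tau},\qquad\max_k\|\hat H(j\omega_k)-H(j\omega_k)\|\le4\tau\log(8K(m+n)).\tag{8}$$

To control all frequencies, we use an inequality of Borwein and Erdélyi [BE96]. On the imaginary axis, it says that a scalar $f$ of the form (1) satisfies

$$\Big|\frac{d}{d\omega}f(j\omega)\Big|\le\|f\|_\infty\sum_i\frac{2y_i}{|j\omega-p_i|^2}.$$

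The sum is a density of total mass $2\pi N<7N$. Cut the axis into $7N$ intervals of equal mass, and take the median of each. Then $\|f\|_\infty$ is at most twice the maximum of $|f|$ over these points. Applying this to $f=u^*(\hat H-H)v$ for unit vectors $u,v$, we find that with probability at least $1/4$,

$$\deg\hat H\le2\nu(H)/\tau,\qquad\|\hat H-H\|_\infty\le8\tau\log(56N(m+n)).\tag{9}$$

### 2.2 Reweighting the modes

The second method has no logarithmic factor. It keeps the mode shapes as well as the poles, at the price of a factor $m+n$.

**Theorem 2** *Let $F_l=M_l\varphi_{p_l}$ be finitely many terms, where the $M_l\in\mathbf C^{m\times n}$ have rank one and the poles are stable (they may repeat). Let $\nu=\sum_l\|M_l\|$ and $\delta>0$. There are weights $\xi_l\ge0$, at most $\kappa(m+n)\nu/\delta$ of them nonzero, such that*

$$\Big\|\sum_l\xi_lF_l-\sum_lF_l\Big\|_\infty\le\delta,\qquad\sum_l\xi_l\|M_l\|\le\nu.$$

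The proof is in appendix C. The two methods combine to give a bound that does not involve the number of poles.

**Corollary 1** *Let $H$ have the form (1), with distinct stable poles. Let $\delta>0$ and $t=\nu(H)/\delta$. There is an $\hat H$ of the form (1), with the same $p_i$ and $R_0$, such that $\|\hat H-H\|_\infty\le\delta$ and*

$$\deg\hat H\le\kappa\,t\,\min\{m+n,\ \log((m+n)(2+t))\}.$$

*Proof:* Split the residues into rank one terms by the singular value decomposition, and apply theorem 2 with tolerance $\delta/2$. This gives the first bound. It leaves at most $2\kappa(m+n)t$ poles and does not increase $\nu$. For the second bound, apply (9) to the result, with $\tau$ chosen to make the error at most $\delta/2$. □

We do not know whether the logarithm can be removed when $m+n$ is unbounded.

## 3 Convex envelope of the McMillan degree

We now let the poles vary. Let $\Gamma_G$ be the Hankel operator of a system $G$, and $\sigma_i(G)$ its singular values. Recall that $\mathbf{Rank}\,\Gamma_G=\deg G$ and $\|\Gamma_G\|\le\|G\|_\infty$.

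For a convex set $\mathcal C$ of $m\times n$ systems, let $\deg_{\mathcal C}$ be the convex envelope of the degree on $\mathcal C$. By this we mean the largest convex function on $\mathcal C$ that is lower semicontinuous for $\|\cdot\|_\infty$ and does not exceed $\deg$. Let $\mathcal B(G,\epsilon)$ be the set of systems within $\epsilon$ of $G$ in this norm, and define

$$d_\epsilon(G)=\sum_i\frac{\sigma_i(G)}{\sigma_i(G)+\epsilon}.$$

**Theorem 3** *If $\mathcal C$ is convex and $\mathcal B(G,\epsilon)\subseteq\mathcal C\subseteq\mathcal B(G,M)$, with $0<\epsilon\le M$, then*

$$d_M(G)\le\deg_{\mathcal C}(G)\le\kappa\,d_\epsilon(G).\tag{10}$$

*If $\mathcal C$ is the unit ball $\mathcal B(0,1)$ and $\|G\|_\infty<1$, then*

$$\|\Gamma_G\|_*\le\deg_{\mathcal C}(G)\le\frac{\kappa\,\|\Gamma_G\|_*}{1-\|G\|_\infty}.\tag{11}$$

The constant does not depend on $m$, $n$ or the order of $G$. Thus, away from the boundary of the ball, no closed convex lower bound on the order can improve on the Hankel nuclear norm by more than a constant factor. At the boundary this is false (see §4.3).

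For the upper bound we construct a random system that always lies within $\epsilon$ of $G$, has mean exactly $G$, and has expected degree at most $\kappa d_\epsilon(G)$. The proof is in appendix D. It uses the Kadison–Singer theorem of [MSS15]. The constants in theorems 2 and 3 are large, and we have not tried to optimize them.

## 4 Minimum order system approximation

### 4.1 Guarantee for the heuristic

Let $H$ solve (3). Apply (8) with $\tau=\delta/(4\log(8K(m+n)))$. With probability at least $1/4$, the output fits the data within $\epsilon+\delta$ and has order at most

$$8\log(8K(m+n))\,p_*(\epsilon)/\delta.$$

Both conditions can be checked, so the rounding can be repeated until it succeeds. Together with theorem 2, this proves (5). Under the hypothesis of (4), the order obtained is at most

$$8\log(8K(m+n))\,\frac M\delta\,p_{\rm rank}(\epsilon).$$

The rounding theorems do not refer to the constraints, so they apply equally to any other way of choosing $H$. For example, if the unweighted objective of [FHB01] has the value $p$, then $\nu(H)\le p/\min_i|\Re p_i|$.

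### 4.2 Real systems

Let $H^\#(s)=\overline{H(\bar s)}$. A real model is one with $H^\#=H$; this is the conjugate symmetry constraint of [FHB01]. Suppose the set of poles is symmetric and $H$ is real. Replace $\hat H$ by $(\hat H+\hat H^\#)/2$.

The new model is real, its order is at most doubled, and its error at $\omega$ is at most the larger of the old errors at $\pm\omega$. If $\hat H$ is unbiased, so is the new model. Hence (5), corollary 1 and theorem 3 hold for real systems as well. The explicit bound of §4.1 becomes $16\log(16K(m+n))\,p_*(\epsilon)/\delta$.

### 4.3 Examples

*The bound $\nu/\delta$ is optimal.* Let $H=3\delta\sum_{i=1}^N\varphi_{p_i}$ with $p_i=-1+j\Omega i$. As $\Omega\to\infty$, all $N$ Hankel singular values tend to $3\delta/2$. So for large $\Omega$, every system within $\delta$ of $H$ has order at least $N=\nu(H)/(3\delta)$, wherever its poles are.

*The filters are needed.* Let $H=\frac1N\sum_i\varphi_{p_i}$ with real poles, so $\nu(H)=1$, and let $r\le N/2$. Keeping $r$ of the terms unchanged gives an error of at least $1/2$ at $\omega=0$. Plain sampling with $\tau=1/r$ gives an error there with standard deviation at least $1/\sqrt{2r}$. By theorem 1, the algorithm has standard deviation $O(1/r)$.

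*The envelope at the boundary.* Let $b(s)=(s-1)/(s+1)$ and

$$G=\begin{bmatrix}b^N/N\\ \sqrt{1-N^{-2}}\end{bmatrix}.$$

Then $\|G\|_\infty=1$ and $\|\Gamma_G\|_*=1$. We show that the envelope on the unit ball equals $N$ at $G$.

Work in $L^2$ with the measure $d\omega/(\pi(1+\omega^2))$, and let $\ell(H)=\Re\langle H,G\rangle$. On the unit ball, $\|H-G\|_{L^2}^2\le2-2\ell(H)$. The degree is lower semicontinuous in $L^2$, since it is the largest rank of a finite Hankel matrix of Fourier coefficients. So there is an $\eta>0$ with $\ell(H)\le1-\eta$ for every $H$ in the ball of degree less than $N$. The affine function $N-N(1-\ell(H))/\eta$ therefore lies below the degree on the ball, and it equals $N=\deg G$ at $G$.

## A Proof of theorem 1

**Part 1.** *The algorithm is well defined.* For $l<k$ we have $0<y_l\le y_k$ and $p_l\neq p_k$, so

$$|1-\varphi_l(p_k)|^2=\frac{y_k^2+(x_k-x_l)^2}{(y_k-y_l)^2+(x_k-x_l)^2}\ge1.$$

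Thus each notch filter in $L_{k-1}$ and $V_{k-1}$ is invertible at $p_k$, and its inverse is a contraction. It follows that $\|\tilde M_k\|_*\le\|M_k\|_*$. If $r_k$ is the number of indices kept at step $k$, then $\mathbf E\,r_k\le\|M_k\|_*/\tau$.

**Part 2.** *The order.* The sum in (7) is strictly proper and has no poles other than the $p_k$. Fix $k$, and suppose the coin at step $k$ shows heads. The terms of (7) with index less than $k$ are analytic at $p_k$. Since $Q_k=0$, the terms with index greater than $k$ add up to

$$L_{k-1}(I-\varphi_kP_k)\,T\,V_{k-1},$$

where $T$ is analytic at $p_k$. So $\hat H$ has at most a simple pole at $p_k$. Because $M_k=L_{k-1}(p_k)\tilde M_kV_{k-1}(p_k)$, the residue is

$$y_k\,L_{k-1}(p_k)\big(\hat M_k-P_kT(p_k)\big)V_{k-1}(p_k).$$

Now $\hat M_k=P_k\hat M_k$, so this has rank at most $r_k$. The case of tails is symmetric. Hence $\hat H$ has the form (1), and $\mathbf E\deg\hat H\le\sum_k\mathbf E\,r_k\le\nu(H)/\tau$.

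**Part 3.** *The variance.* Let $\mathbf E_k$ denote expectation given steps $1,\dots,k-1$, and let $X_k=\hat M_k-\tilde M_k$. The coefficient of $u_av_a^*$ in $X_k$ has mean zero, modulus at most $\tau$, and variance $\tau^2\pi_a(1-\pi_a)$. Therefore

$$\mathbf E_kX_k=0,\quad\|X_k\|\le\tau,\quad\mathbf E_kX_kX_k^*\le2\tau^2\mathbf E_kP_k,\quad\mathbf E_kX_k^*X_k\le2\tau^2\mathbf E_kQ_k.$$

The first relation gives $\mathbf E\hat H=H$.

Fix $\omega$, and evaluate all functions at $j\omega$. Put $D_k=\varphi_kL_{k-1}X_kV_{k-1}/\tau$, and

$$\Delta_k=\begin{bmatrix}0&D_k\\ D_k^*&0\end{bmatrix},\qquad A_k=|\varphi_k|^2\begin{bmatrix}L_{k-1}P_kL_{k-1}^*&0\\ 0&V_{k-1}^*Q_kV_{k-1}\end{bmatrix}.$$

By (6), $L_k$ and $V_k$ are contractions, so

$$\mathbf E_k\Delta_k=0,\qquad\|\Delta_k\|\le1,\qquad\mathbf E_k\Delta_k^2\le2\,\mathbf E_kA_k.$$

Again by (6), the diagonal blocks of $A_k$ are $L_{k-1}L_{k-1}^*-L_kL_k^*$ and $V_{k-1}^*V_{k-1}-V_k^*V_k$. These telescope, so every outcome satisfies

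$$A_k\ge0,\qquad\sum_kA_k\le I.$$

**Part 4.** *The exponential moment.* We use the trace exponential method of [AW02]. Let $Y_k=\Delta_k/4-A_k/2$. Then $Y_k\le I/4$, and

$$Y_k^2\le\Delta_k^2/8+A_k^2/2\le\Delta_k^2/8+A_k/2.$$

Since $e^x\le1+x+\frac35x^2$ for $x\le1/4$,

$$\mathbf E_ke^{Y_k}\le I-\tfrac12\mathbf E_kA_k+\tfrac35\cdot\tfrac34\,\mathbf E_kA_k\le I.$$

Applying the Golden–Thompson inequality $\mathbf{Tr}\,e^{X+Y}\le\mathbf{Tr}\,e^Xe^Y$ at each step gives $\mathbf E\,\mathbf{Tr}\exp\sum_kY_k\le m+n$. The largest eigenvalue of $\sum_kY_k$ is at least

$$\frac{\|\hat H(j\omega)-H(j\omega)\|}{4\tau}-\frac12.$$

As $e^{1/2}<2$, the theorem follows. □

## B Two lemmas on lossless filters

Call a system $W$ with $d$ rows *lossless* if $W(j\omega)W(j\omega)^*=I_d$ for all $\omega$. It may have any number of columns. Integrals below are over $\omega\in\mathbf R$ unless stated otherwise, with systems evaluated at $j\omega$.

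**Lemma 1** *Let $S(\omega)\ge0$ be an integrable $d\times d$ matrix function with $\int\mathbf{Tr}\,S=t$, and let $\tau,\rho_0>0$. There is a lossless $W$ with*

$$\deg W\le\kappa t/\tau,\qquad\int W^*SW\le\tau I.$$

*The real parts of its poles can be taken from $\{-2^k\rho_0:k\in\mathbf Z\}$.*

The construction removes heavy directions one at a time, in the spirit of Cuculescu's stopping times [Cuc71] and Liberty's matrix sketch [Lib13].

*Proof:* Let $\kappa_1=2\cdot153^2$. In parts 1 to 3 we find a lossless $W$ and an orthogonal projection $Q$ such that, with $\Lambda=\int W^*SW$,

$$\deg W\le2t/\tau,\qquad Q\Lambda Q\le\kappa_1\tau I,\qquad\mathbf{Tr}\,Q\Lambda\ge t/204.\tag{12}$$

By scaling, we may take $\tau=1$ for this purpose.

**Part 1.** *Construction.* Write $\beta_{x,\rho}=\varphi_{-\rho+jx}$. Call $S$ *$\rho$-light* if $\int|\beta_{x,\rho}|^4S\le I$ for all real $x$. Since $S$ is integrable, it is $\rho$-light for all small $\rho$.

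Start with $\Theta=I$. Run through the scales $\rho=2^k\rho_0$ in increasing order, beginning at one for which $S$ is $\rho/2$-light. At scale $\rho$, repeat the following step until $\Theta^*S\Theta$ is $\rho$-light. Choose $\beta=\beta_{x,\rho}$ and a unit vector $v$ with

$$\int|\beta|^4\,v^*\Theta^*S\Theta v>1.$$

Record the columns $g=\beta^2\Theta v$ and $h=\beta(1-\beta)\Theta v$, and replace $\Theta$ by $\Theta(I-\beta vv^*)$.

On the axis $|\beta|^2+|1-\beta|^2=1$. So by (6), a step lowers $\Theta\Theta^*$ by exactly $gg^*+hh^*$. In particular it lowers $\int\mathbf{Tr}\,\Theta^*S\Theta$ by more than one, so the total number $r$ of steps is at most $t$. The matrix

$$W=[\,g_1\ h_1\ \cdots\ g_r\ h_r\ \Theta\,]$$

is lossless. It has degree at most $2r$, since each step multiplies it by a factor of degree at most two. The final $\Theta^*S\Theta$ is light at arbitrarily large scales, so $\int\Theta^*S\Theta\le I$.

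**Part 2.** *Near orthogonality.* Let $\Theta_k$ be the filter after step $k$. Fix $k$, and let $\rho$ be the scale of that step. Let $\Theta_\circ$ be the filter at the start of scale $\rho$, so that $S_\circ=\Theta_\circ^*S\Theta_\circ$ is $\rho/2$-light. Let $\mathcal D=\{s:\Re s\ge-\rho/4\}$. We claim that a vector function $f$, analytic on $\mathcal D$, satisfies

$$|f|\le|\beta_k|\ \text{ on }\mathcal D\quad\Longrightarrow\quad\int f^*S_\circ f\le51.\tag{13}$$

Lightness implies that the integral of $S_\circ$ over any interval of length $\rho$ is at most $4I$. So the Poisson kernel $P(u)=\frac{\rho}{4\pi}(u^2+\rho^2/16)^{-1}$ satisfies, for every $u$,

$$\int P(\omega-u)S_\circ(\omega)\,d\omega\le8\sum_{i\ge0}P(i\rho)\,I\le\frac{12}{\rho}I.$$

Write $f(j\omega)$ as the Poisson integral of its values on the boundary of $\mathcal D$, and use the convexity of $z\mapsto z^*S_\circ(\omega)z$. This gives

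$$\int f^*S_\circ f\le\frac{12}\rho\int|\beta_k(-\rho/4+ju)|^2du=16\pi<51,$$

which proves (13).

If $\beta$ has scale $\rho'\ge\rho$, then on $\mathcal D$

$$|\beta|\le4/3,\qquad1-|1-\beta|^2=|\beta|^2(1+2\Re s/\rho')\ge|\beta|^2/2.\tag{14}$$

So all notch filters used from scale $\rho$ onward are contractions on $\mathcal D$. In particular $\Theta_{k-1}=\Theta_\circ Z$ and $\Theta_k=\Theta_\circ Z'$, with $Z$ and $Z'$ contractive on $\mathcal D$. By (13) with $f=\beta_kZv_k$, step $k$ lowers $\int\mathbf{Tr}\,\Theta^*S\Theta$ by at most $51$.

For $l\ge k$, let $\Xi_l$ be the product of the notch filters of steps $k+1,\dots,l$, with $\Xi_k=I$. Telescoping $\Xi_l\Xi_l^*$ and using (14) gives, on $\mathcal D$,

$$\sum_{l>k}|\beta_l|^2\,\Xi_{l-1}v_lv_l^*\Xi_{l-1}^*\le2I.$$

Hence the matrix $J$ with columns $\beta_l^2\Xi_{l-1}v_l$, $l>k$, has norm less than $2$ on $\mathcal D$. For a unit vector $z$ we have $\sum_{l>k}z_lg_l=\Theta_\circ Z'Jz$. Apply the Cauchy–Schwarz inequality, placing one factor $|\beta_k|$ on each side, and then (13) with $f=\beta_kZv_k$ and with $f=\beta_kZ'Jz/2$. We get

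$$\Big|\int g_k^*S\sum_{l>k}z_lg_l\Big|\le\sqrt{51}\cdot2\sqrt{51}=102.$$

Let $\Lambda_g$ be the $r\times r$ matrix with entries $\int g_k^*Sg_l$. Its diagonal entries lie in $(1,51]$. In each row, the part to the right of the diagonal has Euclidean norm at most $102$. Therefore

$$\mathbf{Tr}\,\Lambda_g\ge r,\qquad\mathbf{Tr}\,\Lambda_g^2\le(51^2+2\cdot102^2)\,r=153^2r.$$

**Part 3.** *The projection.* If the final $\Theta$ has $\int\mathbf{Tr}\,\Theta^*S\Theta\ge t/2$, let $Q$ project onto the last block of columns of $W$. Otherwise $51r\ge t/2$. The eigenvalues of $\Lambda_g$ above $\kappa_1$ add up to at most $r/2$, so the others add up to at least $r/2\ge t/204$. Let $Q$ be the spectral projection of $\Lambda_g$ for these others, extended by zero. In both cases (12) holds.

**Part 4.** *Iteration.* After multiplying $W$ on the right by a constant unitary matrix, write $W=[W^a\ W^b]$, where $W^a$ corresponds to the range of $Q$. Since $\mathbf{Tr}\,\Lambda=t$, the function $(W^b)^*SW^b$ has integrated trace at most $\gamma^2t$, where $\gamma^2=203/204$. Apply (12) to this function, and replace $W^b$ by its product with the new filter. Continue in the same way.

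In round $l=0,1,\dots$, use the parameter $\tau_l=(1-\gamma)\gamma^l\tau/(2\kappa_1)$ in (12). Stop when the remaining trace is at most $\tau/2$. The resulting cascade is lossless, and its degree is at most

$$\sum_l\frac{2\gamma^{2l}t}{\tau_l}\le\frac{4\kappa_1}{(1-\gamma)^2}\cdot\frac t\tau.$$

The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. So the cascade satisfies $\|\int W^*SW\|\le\sum_l\kappa_1\tau_l+\tau/2\le\tau$. □

The next lemma splits each mode into a small part and a part that lies in a fixed space of low order systems.

**Lemma 2** *Let $F_l=c_lb_l^T\varphi_{p_l}$ be finitely many $m\times n$ terms with stable poles and $|c_l|^2=|b_l|^2=w_l$. Let $\nu=\sum_lw_l$ and $\tau>0$. There are strictly proper systems $\Psi_l$, vectors $a_l$ and $e_l$, and a complex linear space $\mathcal L$ of systems with the following properties, where $\kappa_0\ge1$ is an absolute constant.*

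*(a) $|a_l|^2\le w_l$, $|e_l|^2\le w_l$, $\sum_la_la_l^*\le\tau I$ and $\sum_le_le_l^*\le\tau I$.*

*(b) For all real $x_l$,*
$$\Big\|\sum_lx_l\Psi_l\Big\|_\infty^2\le\Big\|\sum_l|x_l|a_la_l^*\Big\|\,\Big\|\sum_l|x_l|e_le_l^*\Big\|.$$

*(c) $F_l-\Psi_l\in\mathcal L$ for all $l$. Every element of $\mathcal L$ has degree at most $\kappa_0\nu/\tau$, and $\dim\mathcal L\le\kappa_0(m+n)\nu/\tau$.*

*Proof:* Let $q_l=-\bar p_l$, and let $\Pi_l(\omega)$ be the Poisson kernel of the right half plane at $q_l$. Apply lemma 1 to $S=\sum_l\Pi_lc_lc_l^*$ with $\rho_0=1$ to get $W$. Apply it to $\sum_l\Pi_lb_lb_l^*$ with $\rho_0=\sqrt2$ to get $U$. Then $W$ and $U$ have no common pole. Define

$$a_l=W(q_l)^*c_l,\qquad e_l=U(q_l)^*b_l,\qquad\Psi_l=\varphi_{p_l}\,Wa_le_l^TU^T.$$

Since $a_l=\int\Pi_lW^*c_l$, Jensen's inequality gives $a_la_l^*\le\int\Pi_lW^*c_lc_l^*W$. The same argument applies to $e_l$, and (a) follows. Part (b) is the Cauchy–Schwarz inequality, since $W$, $U$ and $\varphi_{p_l}$ have norm at most one.

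For (c), let $(A,B,C,D)$ be a minimal realization of $W$, with controllability Gramian $P$. Losslessness is equivalent to $DD^*=I$ and $CP+DB^*=0$ (see [ZDG96, ch. 13]). Together with $AP+PA^*+BB^*=0$, these give

$$I-W(s)W(q)^*=(s+\bar q)\,C(sI-A)^{-1}P(\bar qI-A^*)^{-1}C^*.$$

At $q=q_l$ the scalar factor is $s-p_l$. Hence

$$\varphi_{p_l}(c_l-Wa_l)=C(sI-A)^{-1}u_l$$

for a constant vector $u_l$. In the same way, $\varphi_{p_l}(b_l-Ue_l)=C_1(sI-A_1)^{-1}u_l'$, where $A_1$ and $C_1$ come from a minimal realization of $U$. So

$$F_l-\Psi_l=C(sI-A)^{-1}u_lb_l^T+W(s)\,a_l(u_l')^T(sI-A_1^T)^{-1}C_1^T.$$

Since $A$ and $A_1$ have disjoint spectra, the equation $AX-XA_1^T=Y$ can be solved for any $Y$. Then

$$(sI-A)^{-1}Y(sI-A_1^T)^{-1}=(sI-A)^{-1}X-X(sI-A_1^T)^{-1}.$$

Therefore $F_l-\Psi_l$ lies in

$$\mathcal L=\{\,C(sI-A)^{-1}X_1+X_2(sI-A_1^T)^{-1}C_1^T\,\},$$

where $X_1$ and $X_2$ range over constant matrices. Its elements have degree at most $\deg W+\deg U$, and its dimension is at most $n\deg W+m\deg U$. □

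## C Proof of theorem 2

We use the vertex argument of Beck and Fiala [BF81]. If $\delta\ge\nu$, take $\xi=0$. Otherwise let $r=\lceil32\kappa_0(m+n)\nu/\delta\rceil$.

Suppose that $N'>r$ nonzero terms remain, and absorb their current weights into the $F_l$. Apply lemma 2 with $\tau=8\kappa_0(m+n)\nu/N'$. The real dimension of $\mathcal L$ is then at most $N'/4$. Consider the polytope of all $x\in[-1,1]^{N'}$ with

$$\sum_lx_l(F_l-\Psi_l)=0,\qquad\sum_lx_lw_l=0.$$

It contains $0$, and it is cut out of the cube by at most $N'/4+1\le N'/2$ independent real equations. So a vertex $x$ has at least $N'/2$ coordinates equal to $\pm1$. After replacing $x$ by $-x$ if necessary, at least $N'/4$ of them equal $-1$.

Multiply each $F_l$ by $1+x_l$. This removes at least a quarter of the terms and leaves $\nu$ unchanged. It changes the sum by $\sum_lx_lF_l=\sum_lx_l\Psi_l$, which has norm at most $\tau$ by (a) and (b).

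Repeat until at most $r$ terms remain. The successive values of $N'$ shrink by a factor of at least $4/3$, and the last one used exceeds $r$. So the total error is at most $4\cdot8\kappa_0(m+n)\nu/r\le\delta$. □

## D Proof of theorem 3

**Part 1.** *Lower bounds.* On the unit ball $\|\Gamma_H\|\le1$, so $\|\Gamma_H\|_*\le\deg H$. The left side is convex and lower semicontinuous, which gives the first inequality in (11).

For (10), write $\Gamma=\Gamma_G$, and put $Z_1=(\Gamma\Gamma^*)^{1/2}+MI$ and $Z_2=(\Gamma^*\Gamma)^{1/2}+MI$. If $H\in\mathcal C$, then $\|\Gamma_H-\Gamma\|\le M$. The Cauchy–Schwarz inequality gives

$$|\langle u,\Gamma_Hv\rangle|\le|\langle u,\Gamma v\rangle|+M|u||v|\le\langle u,Z_1u\rangle^{1/2}\langle v,Z_2v\rangle^{1/2}.$$

So $Z_1^{-1/2}\Gamma_HZ_2^{-1/2}$ is a contraction of rank $\deg H$. Its nuclear norm is thus a convex, lower semicontinuous lower bound for the degree on $\mathcal C$. At $H=G$ it equals $d_M(G)$.

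**Part 2.** *Unbiased rounding of a finite sum.* Let $F=\sum_{l=1}^{N'}F_l$ be as in lemma 2, and let $\delta>0$. We construct a strictly proper random system $\hat F$, taking finitely many values, with

$$\mathbf E\hat F=F,\qquad\|\hat F-F\|_\infty\le\delta,\qquad\mathbf E\deg\hat F\le\kappa\nu/\delta.\tag{15}$$

We need the following result [MSS15, corollary 1.5]. If $\sum_iu_iu_i^*=I$ and $|u_i|^2\le\eta$, then for every integer $q\geq1$ the indices can be partitioned into $q$ sets, each satisfying $\|\sum u_iu_i^*\|\le(q^{-1/2}+\eta^{1/2})^2$. By adding short vectors, the same holds when $\sum_iu_iu_i^*\le I$.

Apply lemma 2 with $\tau=\delta/9$, and stack $a_l$ and $e_l$ into one vector $z_l$. Then $\sum_lz_lz_l^*\le2\tau I$ and $|z_l|^2\le2w_l$. Choose an integer $q\ge N'\tau/\nu$, and replace $z_l$ by $n_l=\lceil qw_l/\tau\rceil$ copies of $z_l/\sqrt{n_l}$. There are at most $2q\nu/\tau$ copies in all, each of squared length at most $2\tau/q$. So they can be partitioned into $q$ sets, in each of which the outer products sum to at most $(8\tau/q)I$.

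Pick one of the sets uniformly at random. Let $\xi_l$ be $q/n_l$ times the number of copies of $z_l$ that it contains. Then $\mathbf E\,\xi_l=1$ and $\sum_l\xi_lz_lz_l^*\le8\tau I$, and the expected number of nonzero $\xi_l$ is at most $2\nu/\tau$. Define

$$\hat F=F+\sum_l(\xi_l-1)\Psi_l=\sum_l\xi_lF_l-\sum_l(\xi_l-1)(F_l-\Psi_l).$$

The first expression shows that $\mathbf E\hat F=F$ and, by (a) and (b), that $\|\hat F-F\|_\infty\le8\tau+\tau$. The second shows, by (c), that $\mathbf E\deg\hat F\le(2+\kappa_0)\nu/\tau$. This proves (15).

**Part 3.** *Decomposition into modes.* This is the matrix form of a known decomposition [CR80, BW86]. We include the proof to show that the constant is free of $m$ and $n$.

Let $G_1(s)=C(sI-A)^{-1}B$ be a strictly proper system in balanced form, so both Gramians have trace $\|\Gamma_{G_1}\|_*$. For $z=y+jx$ with $y>0$,

$$G_1''(z)=2\,C(zI-A)^{-3/2}\cdot(zI-A)^{-3/2}B,\qquad(zI-A)^{-3/2}=\frac2{\sqrt\pi}\int_0^\infty t^{1/2}e^{(A-zI)t}dt.$$

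By Plancherel's theorem,

$$\iint\|(zI-A)^{-3/2}B\|_F^2\,dx\,dy=4\int_0^\infty\|e^{At}B\|_F^2\,dt=4\|\Gamma_{G_1}\|_*,$$

and the same holds for the factor containing $C$. Since $\|XY\|_*\le\|X\|_F\|Y\|_F$, we get $\iint\|G_1''\|_*\,dx\,dy\le8\|\Gamma_{G_1}\|_*$.

The impulse response $g$ of $G_1$ satisfies $t^2g(t)e^{-yt}=\frac1{2\pi}\int G_1''(y+jx)e^{jxt}dx$. Multiply by $4ye^{-yt}$, integrate over $y>0$, and take Laplace transforms. The result is

$$G_1=\frac2\pi\iint G_1''(y+jx)\,\varphi_{-y+jx}\,dx\,dy.$$

In particular $\|G_1\|_\infty\le6\|\Gamma_{G_1}\|_*$.

The Hankel operator of $\varphi_p$ has nuclear norm $1/2$ and is continuous in $p$ for that norm. So the integral can be approximated by a finite sum $F$ of rank one terms with

$$\nu(F)\le6\|\Gamma_{G_1}\|_*,\qquad\|\Gamma_{G_1-F}\|_*\le\tfrac14\|\Gamma_{G_1}\|_*.$$

Repeating this on the remainder, we obtain finite sums $F^{(i)}$ with

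$$G_1=\sum_{i\ge0}F^{(i)},\qquad\nu(F^{(i)})\le6\cdot4^{-i}\|\Gamma_{G_1}\|_*,\tag{16}$$

where the series converges in $\|\cdot\|_\infty$.

**Part 4.** *Upper bounds.* Let $k$ be the number of $\sigma_i(G)$ that exceed $\epsilon$. By [Glo84], there is a system $G_0$ of degree at most $k$ with $\|\Gamma_{G-G_0}\|\le\epsilon$. Choose its constant term so that $G_1=G-G_0$ is strictly proper. Since also $\sigma_{i+k}(G_1)\le\sigma_i(G)$,

$$\|\Gamma_{G_1}\|_*\le2k\epsilon+\sum_{i>k}\sigma_i(G),\qquad\text{so}\qquad k+\|\Gamma_{G_1}\|_*/\epsilon\le6\,d_\epsilon(G).$$

Decompose $G_1$ as in (16). Round the $F^{(i)}$ independently by (15), with $\delta=2^{-i-1}\epsilon$. Then

$$\sum_i\mathbf E\deg\hat F^{(i)}\le24\kappa\,\|\Gamma_{G_1}\|_*/\epsilon<\infty.$$

A nonzero strictly proper system has degree at least one, so almost surely only finitely many $\hat F^{(i)}$ are nonzero. Hence $\hat G=G_0+\sum_i\hat F^{(i)}$ is a random system with countably many values. With a new constant $\kappa$, it satisfies

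$$\mathbf E\hat G=G,\qquad\|\hat G-G\|_\infty\le\epsilon,\qquad\mathbf E\deg\hat G\le\kappa\,d_\epsilon(G).$$

Its values lie in $\mathcal C$, and the normalized partial sums of the series for $\mathbf E\hat G$ converge to $G$ in $\|\cdot\|_\infty$. Convexity and lower semicontinuity give $\deg_{\mathcal C}(G)\le\mathbf E\deg\hat G$, which proves (10).

For (11), take $\epsilon=1-\|G\|_\infty$ and use $d_\epsilon(G)\le\|\Gamma_G\|_*/\epsilon$. □
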